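\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\VMin}{V_{\mathrm{Min}}}
\newcommand{\VMax}{V_{\mathrm{Max}}}
\newcommand{\Enp}{\mathrm{En}^+}
\newcommand{\Enm}{\mathrm{En}^-}
\newcommand{\game}{\mathcal G}
\newcommand{\hgame}{\mathcal H}
\newcommand{\summ}{\mathrm{sum}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\clip}{\mathrm{clip}}

\title{The GKK Algorithm Runs in Expected Polynomial Time over Perturbed Games and over Binary Games with Random Owners}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{The GKK Algorithm under Random Weights and Random Owners}
\authorrunning{Claude}
\Copyright{Claude}
\keywords{Mean-payoff games, energy games, GKK algorithm, smoothed analysis}
\nolinenumbers

\begin{document}

\maketitle

\begin{abstract}
The algorithm of Gurvich, Karzanov and Khachiyan (GKK algorithm) decides who wins a mean-payoff game and computes its energy values. It is fast in experiments and exponential in the worst case. We prove that its expected number of iterations is a small polynomial in two models where an adversary chooses a graph with $n$ vertices and $m$ edges.

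In the first model the adversary also chooses the owners of the vertices, and the weights are independent. The bound is $n+\phi mn$ for weights in $[-1,1]$ with densities at most $\phi$, and $O(n^2\sqrt{\log n}/\sigma+n^2\log n)$ for Gaussian weights with means in $[-1,1]$ and standard deviation $\sigma$. In the second model the out-degrees are at most two, the adversary chooses arbitrary real weights with no simple cycle of sum zero, and the owners are drawn by independent tosses of one coin, of any bias. The bound is then $2n^2$, whatever the size of the weights.

The bound $2n^2$ is optimal up to a constant factor. So is $n+\phi mn$ on sparse graphs, for $\phi$ between logarithmic and exponential in $n$. The proofs rest on a description of the whole run as the unique solution of a fixed-point equation with one parameter.
\end{abstract}

\section{Introduction}\label{sec:introduction}

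\paragraph*{Mean-payoff games and the GKK algorithm}

A mean-payoff game is played on a weighted directed graph in which every vertex is owned by one of two players, Min and Max. The owner of the current vertex picks the next edge, and Min pays Max the long-run average of the weights~\cite{EM79}. In the energy game on the same graph, she pays the supremum of the partial sums instead~\cite{BFLMS08}. The threshold problem asks which vertices have mean-payoff value at most zero. These are the vertices of finite energy value. Throughout, $n$ and $m$ are the numbers of vertices and edges, and $N$ is the largest absolute value of a weight.

The oldest algorithm for this problem is due to Gurvich, Karzanov and Khachiyan~\cite{GKK88}. It repeatedly splits the vertices in two and raises a potential on one side, at a cost of $O(m)$ operations per iteration. As in~\cite{Ohl21}, we use the name \emph{GKK algorithm} for this procedure, and not for the outer search over thresholds in which it was first used. Pisaruk~\cite{Pis99} proved a bound of $O(n^2N)$ iterations for integer weights. Ohlmann~\cite{Ohl21} studied \emph{simple} games, which have no simple cycle of sum zero. For integer weights he obtained the bound $N+E^++E^-+1\leq nN+1$, where $E^+$ and $E^-$ are the largest magnitudes of finite energy and dual-energy values. By adapting an argument of Dorfman, Kaplan and Zwick~\cite{DKZ19}, he also obtained the bound $O(2^{n/2})$.

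These bounds do not explain how the algorithm behaves when the weights have many digits. The pseudopolynomial ones use only that each iteration raises the potential by at least one unit, and exponential runs do exist. Yet the experiments of Beffara and Vorobyov~\cite{BV01}, who also discuss the exponential examples, found the algorithm to be very fast on large games.

Mean-payoff games were recently shown by OpenAI to be solvable in strongly polynomial time. We refer to Comin~\cite{Com26} for an account of this result and of related work of Hajiaghayi and Mittal, and for an explicit bound of $O(m+n^{58.70})$ operations. The GKK algorithm is thus in the position of the simplex method after the ellipsoid method: the problem is polynomial, and the success of the simple exponential algorithm remains to be explained.

\paragraph*{Games with random ingredients}

For the simplex method there are two classical explanations. One is smoothed analysis~\cite{ST04}, where the numbers in an adversarial instance are slightly perturbed. The other is the sign-invariant model~\cite{Hai83,Adl83,AM85,Tod86}, where the numbers are adversarial and the direction of each inequality is random.

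Loff and Skomra gave smoothed polynomial bounds for mean-payoff games, holding with high probability, first on ergodic graphs~\cite{LS24} and then on all graphs~\cite{LS26}. Asadi, Chatterjee and Luo~\cite{ACL26} independently treated all graphs and obtained bounds in expectation. These works concern policy iteration with increasing discount factors and averaged forms of value iteration. They proceed by showing that the \emph{solution} of a perturbed game is well conditioned. For the GKK algorithm one has to control the steps taken along the way.

In the second direction, Allamigeon, Benchimol and Gaubert~\cite{ABG14} proved that a tropical simplex method solves mean-payoff games in polynomial time on average, under a flip invariance condition on the distribution of the weighted graph. Combes and Touati~\cite{CT20} designed an algorithm for parity games on random graphs of large enough degree. We are not aware of a published polynomial bound for the GKK algorithm on adversarial graphs in either kind of model.

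\paragraph*{Our contribution}

We show that both explanations apply to the GKK algorithm, exactly as it is presented in~\cite{Ohl21}. Let $\ell$ be the number of potential reductions that it performs.

\begin{itemize}
\item \emph{Random weights} (Theorem~\ref{thm:weights}). Fix any graph and any owners. If the weights are independent, lie in $[-1,1]$ and have densities at most $\phi$, then $\Ex[\ell]\leq n+\phi mn$. For independent Gaussian weights with means in $[-1,1]$ and standard deviation $\sigma$, we get $O(n^2\sqrt{\log n}/\sigma+n^2\log n)$, however dense the graph is. For independent Laplace noise of scale $\sigma$, we get $n+\frac m\sigma\Ex[N+E^++E^-]$, a counterpart of Ohlmann's bound for real weights.

\item \emph{Random owners} (Theorem~\ref{thm:owners}). Fix a \emph{binary} graph, that is, one with out-degrees at most two, and any weights with no simple cycle of sum zero. Give each vertex to Max independently with the same probability $p\in[0,1]$. Then $\Ex[\ell]\leq mn\leq 2n^2$. In this model the threshold problem with arbitrary integer weights, and parity games with arbitrary priorities, are therefore solved in $O(n^3)$ expected arithmetic operations.

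\item \emph{Lower bounds} (Section~\ref{sec:lower}). The bound $2n^2$ is optimal up to a constant factor. The bound $n+\phi mn$ is optimal up to a constant factor on binary graphs, for $\log_2 n\leq 2\phi\leq 2^{n/8}$. For every $p\notin\{0,\frac12,1\}$, the expectation under random owners becomes exponential on some graphs of larger constant out-degree.
\end{itemize}

We leave open the case of a fair coin on graphs of out-degree three or more.

Both upper bounds come from one structural fact (Theorem~\ref{thm:trajectory}). Call \emph{time} the total amount by which the algorithm has raised the potential so far. Ohlmann observed that at time $t$, vertices whose best edge is negative have potential $0$, and those whose best edge is positive have potential $t$. We show that this invariant \emph{determines} the potential. The state of the algorithm at time $t$ can therefore be described without running it, and we can compare the runs on two different games at the same time.

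For random weights, we compare the game with the one in which an edge is deleted. This idea comes from the work of Beier and V\"ocking~\cite{BV06} and from the analysis of the successive shortest path algorithm by Brunsch et al.~\cite{BCMRR15}, whose bound also has the form $O(\phi mn)$. For random owners, we prove that tossing a fair coin for the owner of a vertex with two edges has the same effect as tossing it for the edge to keep. This turns the two-player game into a one-player game. It plays the role of the counting argument of Haimovich~\cite{Hai83} and Adler~\cite{Adl83}, and recalls the reduction of random-turn games to random colourings in~\cite{PSSW07}. Other path-following algorithms for games, based on linear complementarity, are studied in~\cite{FJS10}.

Section~\ref{sec:preliminaries} recalls the algorithm and Section~\ref{sec:trajectory} describes its trajectory. Sections~\ref{sec:weights} and~\ref{sec:owners} prove the two upper bounds, and Section~\ref{sec:lower} gives the lower bounds.

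\section{Preliminaries}\label{sec:preliminaries}

We follow the presentation of~\cite{Ohl21}, except that weights are real numbers. Running times count arithmetic operations and comparisons.

\paragraph*{Games and potentials}

A game $\game$ consists of a finite directed graph $(V,E)$ without sinks, with $E\subseteq V\times V$, of weights $w:E\to\R$, and of a partition $V=\VMin\sqcup\VMax$. We write $\summ(\pi)$ for the total weight of a finite path $\pi$. The \emph{energy value} $\Enp(v)\in[0,\infty]$ is the value from $v$ when Min pays the supremum of the sums of the finite prefixes of the play. The \emph{dual-energy value} $\Enm(v)\in[-\infty,0]$ is defined with the infimum. We let $E^+$ be the largest finite value of $\Enp$ and $E^-$ the largest finite value of $-\Enm$, each being $0$ if there is no such value.

The \emph{dual} of a game is obtained by exchanging the players and negating the weights. All arguments ``by symmetry'' refer to this operation.

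A \emph{potential} is a map $x:V\to\R$. The \emph{modified weight} of an edge $e=vu$ is
\[
w_x(e)=w(e)+x(u)-x(v).
\]
Replacing $w$ by $w_x$ is a \emph{potential reduction}. It preserves the sum of every cycle. The \emph{extremal weight} $\ext_x(v)$ is the largest modified weight of an edge leaving $v$ if $v\in\VMax$, and the smallest one if $v\in\VMin$. Edges that attain it are \emph{extremal}. A vertex is \emph{negative}, \emph{zero} or \emph{positive} for $x$ according to the sign of its extremal weight. We drop the subscript when $x=0$.

\paragraph*{Simple games}

A game, or a weighted graph, is \emph{simple} if none of its simple cycles has sum zero. Independent weights with densities give a simple game almost surely. For integer weights, replacing $w$ by $(n+1)w-1$ makes the game simple and does not change the answer to the threshold problem (see~\cite{Ohl21}).

Given a potential in a simple game, start from a vertex $v$ and follow extremal edges until a vertex which is not zero is met. All edges followed have modified weight zero, so no vertex is repeated and the process stops. We call the resulting path, which may be empty, an \emph{anchoring path} of $v$. In particular, some vertex is not zero.

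\paragraph*{The GKK algorithm}

In a simple game, let $N^*$ be the set of vertices from which Min can force the first nonzero weight to be negative, and let $P^*$ be its complement. From $P^*$, Max can force the first nonzero weight to be positive. This partition is computable in time $O(m)$. We use the following two properties, along with their symmetric versions for $P^*$.
\begin{itemize}
\item All edges leaving a Max vertex of $N^*$ are non-positive, and those that lead to $P^*$ are negative.
\item Every Min vertex of $N^*$ has a negative edge, or a zero edge towards $N^*$.
\end{itemize}
Let $SN$ be the set of Min vertices of $N^*$ with no non-positive edge towards $N^*$. Their extremal edges are negative and lead to $P^*$. Define $SP\subseteq P^*\cap\VMax$ symmetrically. The \emph{step} $\delta\in(0,\infty]$ is the least of the following numbers:
\begin{enumerate}[(a)]
\item $|w(e)|$, for the edges $e$ from $N^*\cap\VMax$ to $P^*$ and from $P^*\cap\VMin$ to $N^*$;
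\item $|\ext(v)|$, for $v\in SN\cup SP$.
\end{enumerate}
If there are no such numbers, then $\delta=\infty$ and the algorithm stops. Otherwise it applies the potential $\delta\mathbf 1_{P^*}$ and starts again on the modified game.

We need a known monotonicity property, stated here also for partial steps.

\begin{lemma}[\cite{GKK88,Ohl21}]\label{lem:step}
Let $0\leq s\leq\delta$ be finite and let $x=s\mathbf 1_{P^*}$. Then $\ext(v)\leq\ext_x(v)\leq0$ over $N^*$, and $\ext(v)\geq\ext_x(v)\geq0$ over $P^*$. If $s=\delta$, there is an edge $e=vu$ between $N^*$ and $P^*$, in one direction or the other, with $w_x(e)=\ext_x(v)=0$.
\end{lemma}

\begin{proof}
Let $v\in N^*$. Its edges towards $P^*$ gain $s$ and the others are unchanged, so $\ext(v)\leq\ext_x(v)$. If $v\in\VMax$, its edges towards $P^*$ have weight at most $-\delta$, so all its edges stay non-positive. If $v\in\VMin\setminus SN$, it keeps a non-positive edge towards $N^*$. If $v\in SN$, it has an edge of weight at most $-\delta$, which stays non-positive. The case of $P^*$ is symmetric. For the last claim, take an edge attaining $\delta$ in (a), or an extremal edge of a vertex attaining $\delta$ in (b).
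\end{proof}

We write $N^*_j$, $P^*_j$ and $\delta_j$ for the objects computed after $j$ reductions. We put
\[
t_j=\sum_{i<j}\delta_i\qquad\text{and}\qquad\Phi_j=\sum_{i<j}\delta_i\mathbf 1_{P^*_i},
\]
so that the weights after $j$ reductions are $w_{\Phi_j}$. The total number of reductions is denoted by $\ell$. Thus $t_{\ell+1}=\infty$, and the running time is $O(m(\ell+1))$.

\section{The trajectory of the GKK algorithm}\label{sec:trajectory}

All games in this section are simple. For $t\geq0$, we say that a potential $x:V\to[0,t]$ is \emph{$t$-balanced} if for all $v$,
\[
\ext_x(v)<0\implies x(v)=0\qquad\text{and}\qquad\ext_x(v)>0\implies x(v)=t.
\]
Let $\clip_t(z)=\min(t,\max(0,z))$. Then $x$ is $t$-balanced if and only if
\begin{equation}\label{eq:clip}
x(v)=\clip_t\Big(\mathop{\mathrm{opt}}_{vu\in E}\big(w(vu)+x(u)\big)\Big)\qquad\text{for all }v,
\end{equation}
where $\mathrm{opt}$ is $\max$ over $\VMax$ and $\min$ over $\VMin$. The right-hand side is a monotone map from $[0,t]^V$ to itself, so a $t$-balanced potential exists by the Knaster--Tarski theorem. Note that $x$ is $t$-balanced if and only if $t-x$ is $t$-balanced in the dual game.

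Our basic tool is a maximum principle. Two games on the same vertex set \emph{agree at $v$} if $v$ has the same owner and the same weighted outgoing edges in both.

\begin{lemma}\label{lem:maximum}
Let $x$ be $t$-balanced in $\game$ and let $x'$ be $t'$-balanced in $\game'$, where the two games have the same vertices and $t\leq t'$. If the maximum of $x-x'$ is positive, then it is attained at a vertex where $\game$ and $\game'$ do not agree.
\end{lemma}

\begin{proof}
Let $\mu>0$ be the maximum and $S$ the set where it is attained. Assume that the games agree over $S$, and let $v\in S$. Since $x(v)>0$ and $x'(v)<t'$, we have $\ext_x(v)\geq0\geq\ext_{x'}(v)$. Moreover, every edge $e=vu$ satisfies
\[
w_x(e)-w_{x'}(e)=(x-x')(u)-\mu\leq0.
\]
Choose $e$ extremal for $x$ if $v\in\VMax$, and extremal for $x'$ if $v\in\VMin$. In both cases $0\leq w_x(e)\leq w_{x'}(e)\leq0$. Hence $w_x(e)=0$ and $u\in S$. Following such edges within $S$ yields a simple cycle of sum zero, a contradiction.
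\end{proof}

\begin{corollary}\label{cor:unique}
For each $t\geq0$ there is a unique $t$-balanced potential $x_t$. For each $v$, the map $t\mapsto x_t(v)$ is continuous and piecewise affine, with finitely many pieces and slopes in $\{0,1\}$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:maximum} with $\game'=\game$ gives uniqueness, and $x_t\leq x_{t'}$ for $t\leq t'$. In the dual game it gives $t-x_t\leq t'-x_{t'}$. Thus $x_t$ is continuous in $t$. An anchoring path $\pi$ of $v$ ends at a vertex of potential $0$ or $t$, so $x_t(v)$ equals $\summ(\pi)$ or $t+\summ(\pi)$. There are finitely many such functions of $t$.
\end{proof}

The next consequence lets us compare two games. It is used in both of our upper bounds.

\begin{corollary}\label{cor:local}
Assume that $\game$ and $\game'$ agree at all vertices other than $v$. Let $x$ and $x'$ be their $t$-balanced potentials, and assume $x(v)\geq x'(v)$. Then $x(u)-x(v)\leq x'(u)-x'(v)$ for all $u$.
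\end{corollary}

\begin{proof}
Otherwise the maximum of $x-x'$ exceeds $x(v)-x'(v)\geq0$, so it is positive and is not attained at $v$.
\end{proof}

We can now identify the run of the algorithm.

\begin{theorem}\label{thm:trajectory}
If the algorithm performs at least $j$ reductions, then for all finite $t\in[t_j,t_{j+1}]$,
\[
x_t=\Phi_j+(t-t_j)\mathbf 1_{P^*_j}.
\]
\end{theorem}

\begin{proof}
We have $\Phi_0=0=x_0$, so by induction we may assume that $\Phi_j=x_{t_j}$. Let $y$ be the right-hand side. It takes values in $[0,t]$. Suppose that $v$ is negative for $y$. By Lemma~\ref{lem:step}, $v$ belongs to $N^*_j$ and is negative for $\Phi_j$. Therefore $y(v)=\Phi_j(v)=0$. Symmetrically, if $v$ is positive for $y$ then $y(v)=t_j+(t-t_j)=t$. So $y$ is $t$-balanced, and $y=x_t$ by uniqueness.
\end{proof}

From now on we call $t$ the \emph{time}, and we write $w_t$ for $w_{x_t}$. A \emph{breakpoint} is a time at which some $x_t(v)$ changes slope. An edge $e=vu$ \emph{vanishes} at time $t>0$ if $w_t(e)=0$, and $w_{t'}(e)\neq0$ for all $t'<t$ close enough to $t$. It \emph{enters} at time $t$ if, in addition, $v$ is a zero vertex at all $t'<t$ close enough to $t$. The corresponding pairs $(e,t)$ are called \emph{vanishings} and \emph{entries}.

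\begin{corollary}\label{cor:count}
The following hold.
\begin{enumerate}[(i)]
\item A vertex which is zero at some time is zero at all later times.
\item The number $\ell$ is at most the number of vanishings, which is finite.
\item The number $\ell$ is at most $n$ plus the number of entries in $(0,t_\ell]$.
\item The number $\ell$ is at least the number of breakpoints.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider the reduction which ends at time $t_{j+1}$, and the edge $e=vu$ given by Lemma~\ref{lem:step}. By Theorem~\ref{thm:trajectory}, $w_t(e)$ has slope $\pm1$ over $[t_j,t_{j+1}]$, so $e$ vanishes at $t_{j+1}$. There are finitely many vanishings by Corollary~\ref{cor:unique}, which proves (ii). Theorem~\ref{thm:trajectory} therefore describes $x_t$ for all $t\geq0$. This gives (iv), and with Lemma~\ref{lem:step} it gives (i).

Finally, $v$ is zero at time $t_{j+1}$. If it was already zero at time $t_j$, then $e$ enters at $t_{j+1}$. By (i), the other case occurs at most once for each vertex. This proves (iii).
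\end{proof}

It remains to bound the duration of the run. The following statement is the main argument of~\cite{Ohl21}, read as a bound on the final time. Since we need it for real weights, we prove it in Appendix~\ref{app:duration}.

\begin{proposition}\label{prop:duration}
We have $\Enp=\lim_{t\to\infty}x_t$ and $\Enm=\lim_{t\to\infty}(x_t-t)$. Mean-payoff values are negative over $N^*_\ell$ and positive over $P^*_\ell$. Moreover,
\[
t_\ell\leq N+E^++E^-\leq nN.
\]
\end{proposition}

\section{Bound for random weights}\label{sec:weights}

In this section the graph and the owners are fixed and arbitrary, with $n\geq2$. The weights are independent, and $w(e)$ has density $f_e$ and distribution function $F_e$.

\begin{theorem}\label{thm:weights}
The following bounds hold.
\begin{enumerate}[(i)]
\item If all densities are at most $\phi$, and $N+E^++E^-\leq R$ almost surely, then $\Ex[\ell]\leq n+\phi mR$. In particular, $\Ex[\ell]\leq n+\phi mn$ if the weights lie in $[-1,1]$.
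\item If the weights are Gaussian, with means in $[-1,1]$ and standard deviation $\sigma$, then
\[
\Ex[\ell]=O\big(n^2\sqrt{\log n}/\sigma+n^2\log n\big).
\]
\item If $f_e(z)=\frac1{2\sigma}\exp(-|z-\mu_e|/\sigma)$ for arbitrary reals $\mu_e$, then $\Ex[\ell]\leq n+\frac m\sigma\,\Ex[N+E^++E^-]$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:count}, it suffices to count entries. An edge is not extremal just before it enters, so the only edge of a vertex never enters. Fix an edge $e=vu$ such that $v$ has another outgoing edge. Let $y^e_t$ be the $t$-balanced potential of the game $\game-e$ in which $e$ is deleted, and put
\[
g_e(t)=y^e_t(v)-y^e_t(u).
\]
The modified weight of $e$ for $y_t^e$ is $w(e)-g_e(t)$. If $v\in\VMax$, let $J_e$ be the set of times $t>0$ in a neighbourhood of which $v$ is zero in $\game-e$ and $g_e$ has slope $-1$. If $v\in\VMin$, we ask for slope $+1$ instead. The set $J_e$ is a finite union of open intervals. Neither $g_e$ nor $J_e$ depends on $w(e)$.

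\begin{lemma}\label{lem:entries}
Let $0\leq a\leq b\leq\infty$. Conditionally on all weights other than $w(e)$, the expected number of entries of $e$ in $(a,b]$ is at most
\[
\int_{J_e\cap(a,b)}f_e(g_e(t))\,dt.
\]
\end{lemma}

\begin{proof}
By symmetry, let $v\in\VMax$. Assume that $e$ enters at $t\in(a,b]$. At times $t'<t$ close to $t$, the vertex $v$ is zero and $w_{t'}(e)<0$. Deleting $e$ then changes no extremal weight, so $x_{t'}=y^e_{t'}$ by uniqueness. It follows that $v$ is zero in $\game-e$ at these times, that $g_e(t')>w(e)$, and by continuity that $g_e(t)=w(e)$. Thus $g_e$ has slope $-1$ just before $t$, and $t\in(c,d]$ for some component $(c,d)$ of $J_e\cap(a,b)$.

Over $(c,d]$ the function $g_e$ is affine with slope $-1$. It takes the value $w(e)$ at most once there, and it does so with probability $\int_c^df_e(g_e(t))\,dt$. We conclude by summing over the components.
\end{proof}

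This is enough for item (i). To remove the dependence on $m$ in item (ii), we use that the edges of one vertex compete with each other. Let $A_e(t)$ be the event that $t\in J_e$ and that the owner of $v$ would strictly prefer $e$. The latter means $w(e)>g_e(t)$ if $v\in\VMax$, and $w(e)<g_e(t)$ if $v\in\VMin$.

\begin{lemma}\label{lem:disjoint}
If $e$ and $e'$ are distinct edges leaving $v$ in a simple game, then $A_e(t)$ and $A_{e'}(t)$ do not both hold.
\end{lemma}

\begin{proof}
Let $v\in\VMax$ and assume that both hold. Write $y=y_t^e$ and $y'=y_t^{e'}$. Up to exchanging the two edges, $y(v)\geq y'(v)$. Corollary~\ref{cor:local} gives $w_y(e)\leq w_{y'}(e)$. Now $e$ is an edge of $\game-e'$, in which $v$ is a zero Max vertex, so $w_{y'}(e)\leq0$. This contradicts $A_e(t)$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $\alpha,\beta\geq0$ be such that $f_e\leq\alpha+\beta\min(F_e,1-F_e)$ for every edge $e$. For every $T\geq0$, the expected number of entries in $(0,T]$ is at most $(\alpha m+\beta n)T$.
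\end{lemma}

\begin{proof}
Given the other weights, and when $t\in J_e$, the probability of $A_e(t)$ is either $1-F_e(g_e(t))$ or $F_e(g_e(t))$. By Lemma~\ref{lem:entries}, the expected number of entries of $e$ in $(0,T]$ is therefore at most
\[
\int_0^T\big(\alpha+\beta\Pr[A_e(t)]\big)\,dt.
\]
By Lemma~\ref{lem:disjoint}, we have $\sum_e\Pr[A_e(t)]\leq n$ for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
(i) Apply Lemma~\ref{lem:rate} with $\alpha=\phi$, $\beta=0$ and $T=R$. Proposition~\ref{prop:duration} gives $t_\ell\leq R$, and allows $R=n$ when the weights lie in $[-1,1]$.

(ii) Let $Z$ be a standard Gaussian with density $\varphi$, and let $r=\sqrt{6\ln n}$, so that $2\varphi(r)\leq n^{-3}$. For $z\geq0$ we have $\varphi(z)\leq(z+1)\Pr[Z>z]$, by the standard bound on Mills' ratio~\cite{Bir42}. Using this for $z\leq r$, and $\varphi(z)\leq n^{-3}$ for $z>r$, we see that Lemma~\ref{lem:rate} applies with $\alpha=1/(\sigma n^3)$ and $\beta=(r+1)/\sigma$. Put $M=1+r\sigma$ and $T=nM$. The expected number of entries in $(0,T]$ is then $O(n^2rM/\sigma)$, which is the announced bound.

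We now count later entries. Let $N_e\leq N$ be the largest absolute value of a weight in $\game-e$. By Proposition~\ref{prop:duration}, $g_e$ is affine after time $nN_e$, so these times contribute at most $1$ to the integral in Lemma~\ref{lem:entries}. As $f_e\leq1/\sigma$, the times between $T$ and $nN_e$ contribute at most $n(N_e-M)^+/\sigma$, where $z^+=\max(z,0)$. Finally,
\[
\Ex[(N-M)^+]\leq m\sigma\,\Ex[(|Z|-r)^+]\leq2m\sigma\varphi(r)\leq m\sigma/n^3.
\]
So the expected number of entries after $T$ is at most $m+m^2/n^2\leq2n^2$.

(iii) Here $f_e=\frac1\sigma\min(F_e,1-F_e)$. Let $e=vu$, with $v\in\VMax$ by symmetry. By Lemma~\ref{lem:entries}, the expected number of entries of $e$ is at most
\[
\frac1\sigma\int_0^\infty\Pr[t\in J_e\text{ and }w(e)<g_e(t)]\,dt.
\]
Assume that this event holds. Near time $t$, putting $e$ back adds a negative edge to a zero Max vertex, so $x$ and $y^e$ coincide near $t$. Hence $x(v)$ has slope $0$ and $x(u)$ has slope $1$ there. If $t>t_\ell$, then $e$ leads from $N_\ell^*\cap\VMax$ to $P_\ell^*$, which contradicts $\delta_\ell=\infty$. The event thus implies $t\leq t_\ell$, and the integral is at most $\Ex[t_\ell]\leq\Ex[N+E^++E^-]$.
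\end{proof}

\section{Bound for random owners}\label{sec:owners}

We now fix the weights and draw the owners. The result allows a different coin at each vertex, as long as none of them favours Min.

\begin{theorem}\label{thm:owners}
Fix a simple weighted graph. Give each vertex $v$ to Max independently with probability $p_v\geq\frac12$, and assume that the vertices with $p_v<1$ have out-degree at most two. Then $\Ex[\ell]\leq mn$. The same holds with the two players exchanged.
\end{theorem}

In particular, $\Ex[\ell]\leq2n^2$ on a binary graph when all $p_v$ are equal to the same $p\in[0,1]$. The expected running time is then $O(n^3)$. The reduction to simple games and the reduction from parity games~\cite{Puri95} keep the graph and do not depend on the owners, so this bound also applies to the threshold problem with arbitrary integer weights and to parity games.

The proof has two steps. We first show that, at any given time, the potential is distributed as that of a random one-player game. We then count vanishings in one-player games.

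\paragraph*{Step one: exchanging owners for edges}

\begin{lemma}\label{lem:switch}
Let $v$ be a vertex of a simple game with exactly two outgoing edges $e_1$ and $e_2$, and let $t\geq0$. Let $x^{\max}$ and $x^{\min}$ be the $t$-balanced potentials when $v$ is given to Max and to Min, respectively. Let $x^i$ be the $t$-balanced potential when $v$ keeps only the edge $e_i$. Then $(x^{\max},x^{\min})$ is equal to $(x^1,x^2)$ or to $(x^2,x^1)$.
\end{lemma}

\begin{proof}
If $x^1(v)=x^2(v)$, then Corollary~\ref{cor:local}, applied in both directions, gives $x^1=x^2$. This potential satisfies the balance condition at $v$ whichever of the two edges is extremal. So all four potentials are equal.

Otherwise, say that $x^1(v)>x^2(v)$. Then $x^1(v)>0$ and $x^2(v)<t$, and therefore $w_{x^1}(e_1)\geq0\geq w_{x^2}(e_2)$. Together with Corollary~\ref{cor:local}, this gives
\[
w_{x^1}(e_2)\leq w_{x^2}(e_2)\leq0\leq w_{x^1}(e_1)\leq w_{x^2}(e_1).
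\]
So for $x^1$ the edge $e_1$ has the larger modified weight, and $x^1$ is balanced when Max owns $v$ and has both edges. For $x^2$ the edge $e_2$ has the smaller modified weight, and $x^2$ is balanced when Min owns $v$. We conclude by uniqueness.
\end{proof}

Let $\game$ be the random game of Theorem~\ref{thm:owners}. We define a second random game $\hgame$, in which all vertices belong to Max. Each vertex $v$ is \emph{marked} independently with probability $2(1-p_v)\in[0,1]$. A marked vertex keeps only one of its outgoing edges, chosen uniformly and independently. The other vertices keep all their edges. Let $y_t$ be the $t$-balanced potential of $\hgame$.

\begin{lemma}\label{lem:law}
For each $t\geq0$, the potentials $x_t$ and $y_t$ have the same distribution.
\end{lemma}

\begin{proof}
We may generate $\game$ by marking vertices as above, giving the unmarked ones to Max, and tossing a fair coin for the owner of each marked one. Condition on the marks. The owner of a vertex of out-degree one has no effect on balanced potentials. Go through the marked vertices of out-degree two, and replace the fair choice of an owner by the fair choice of an edge, one vertex at a time. By Lemma~\ref{lem:switch}, conditionally on the choices at all other vertices, each replacement preserves the distribution of the $t$-balanced potential.
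\end{proof}

The matching between owners and edges in Lemma~\ref{lem:switch} depends on $t$. The two \emph{trajectories} therefore need not have the same distribution, and that of $\game$ may be exponentially long. We will see that the distributions at single times still determine the expected number of vanishings.

\paragraph*{Step two: counting in one-player games}

For an edge $e=vu$ of the original graph, we consider $w_{y_t}(e)=w(e)+y_t(u)-y_t(v)$ even when $e$ has been deleted from $\hgame$. We define the vanishings of $e$ in $\hgame$ from this function, as before.

\begin{lemma}\label{lem:oneplayer}
In every outcome of $\hgame$, each edge of the original graph vanishes at most $n$ times.
\end{lemma}

\begin{proof}
The set of zero vertices of $\hgame$ grows with time and never equals $V$. The times at which it changes thus cut $(0,\infty)$ into at most $n$ intervals $(a,b]$, the last one being unbounded. Over $(a,b)$, every vertex has a constant sign. We show that each $y_t(u)$ is convex in $t$ there.

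If $u$ is not zero, then $y_t(u)$ is constantly $0$ or constantly equal to $t$. If $u$ is zero, consider the paths $\pi$ of $\hgame$ from $u$, without repeated vertices, whose last vertex $u_\pi$ is the only one that is not zero. An edge leaving a zero Max vertex has non-positive modified weight, so $y_t(u)\geq\summ(\pi)+y_t(u_\pi)$. Equality holds for an anchoring path. Hence $y_t(u)$ is the maximum of a fixed family of affine functions.

Over $(a,b)$, the slope of each $y_t(u)$ is therefore $0$ up to some time and $1$ afterwards. The difference of two such functions is monotone. So $w_{y_t}(e)$ is monotone and continuous over $(a,b]$, and $e$ vanishes at most once in this interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:owners}]
Fix an edge $e$ and a time $t>0$. The games $\game$ and $\hgame$ have finitely many outcomes. By Corollary~\ref{cor:unique}, there is $t'\in(0,t)$ such that, in each of these outcomes, the modified weight of $e$ is either identically zero or nowhere zero over $[t',t)$. In the first case it is also zero at $t$. Therefore
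\begin{align*}
\Pr[e\text{ vanishes at }t\text{ in }\game]&=\Pr[w_{x_t}(e)=0]-\Pr[w_{x_{t'}}(e)=0]\\
&=\Pr[w_{y_t}(e)=0]-\Pr[w_{y_{t'}}(e)=0]\\
&=\Pr[e\text{ vanishes at }t\text{ in }\hgame],
\end{align*}
where the middle equality is Lemma~\ref{lem:law}. These probabilities are nonzero for finitely many $t$. Summing over $t$ and $e$ shows that $\game$ and $\hgame$ have the same expected number of vanishings. This number is at most $mn$ by Lemma~\ref{lem:oneplayer}, and it bounds $\Ex[\ell]$ by Corollary~\ref{cor:count}. The statement with the players exchanged follows by symmetry.
\end{proof}

\section{Lower bounds}\label{sec:lower}

By Corollary~\ref{cor:count}, lower bounds on $\ell$ follow from exhibiting many breakpoints. In all our examples, the only cycles are loops of nonzero weight at vertices of out-degree one. Such games are simple. A vertex with a positive loop has potential $t$, one with a negative loop has potential $0$, and the other potentials are computed from~\eqref{eq:clip} in topological order.

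We start with the tightness of Theorem~\ref{thm:owners} on binary graphs.

\begin{theorem}\label{thm:lower_owners}
For each $K\geq2$ there is a simple weighted binary graph with $3K$ vertices on which $\ell\geq K(K-1)$, whatever the owners.
\end{theorem}

\begin{proof}
Take a path $a_1\to\dots\to a_K$ with a loop at $a_K$, and give weight $(-1)^{k+1}k$ to the edge leaving $a_k$. The partial sums $S_0,S_1,\dots$ of these weights are $0,1,-1,2,-2,\dots$. Let $1\leq k\leq K$ and $t\in[k-1,k]$. By~\eqref{eq:clip}, $x_t(a_k)$ is $t$ if $k$ is odd and $0$ if $k$ is even.

The numbers $S_0,\dots,S_{k-1}$ span an interval of length $k-1\leq t$. The last one is the smallest if $k$ is odd, and the largest if $k$ is even. So for $i\leq k$, the number $x_t(a_k)+S_{k-1}-S_{i-1}$ lies in $[0,t]$, and by downward induction it equals $x_t(a_i)$. In particular, $x_t(a_1)$ is $t-(k-1)/2$ if $k$ is odd and $k/2$ if $k$ is even.

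Add a second path $b_1\to\dots\to b_K$, with its loop, carrying the opposite weights. Then $x_t(b_1)=t-x_t(a_1)$. Over each interval $[k-1,k]$, the difference $x_t(a_1)-x_t(b_1)$ moves affinely from $0$ to $1$ or from $1$ to $0$.

Finally, for $i=1,\dots,K$, add a vertex $o_i$ with an edge of weight $0$ to $a_1$ and an edge of weight $\theta_i=i/(K+1)$ to $b_1$. For $2\leq k\leq K$, there is a time $t\in(k-1,k)$ at which the difference equals $\theta_i$. At this time, the two options of $o_i$ in~\eqref{eq:clip} have different slopes and the common value $(t+\theta_i)/2\in(0,t)$. So $t$ is a breakpoint, whoever owns $o_i$. These $K(K-1)$ times are distinct.
\end{proof}

The next result is proved in Appendix~\ref{app:lower_weights}.

\begin{theorem}\label{thm:lower_weights}
There is a constant $c>0$ such that the following holds for all large enough $n$ and all $\varepsilon$ with $2^{-n/8}\leq\varepsilon\leq1/\log_2n$. There is a binary game with at most $n$ vertices and weights in $[-\frac12,\frac12]$ such that $\ell\geq cn^2/\varepsilon$ after adding almost any vector of $[-\varepsilon,\varepsilon]^E$ to the weights.
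\end{theorem}

Uniform noise over $[-\varepsilon,\varepsilon]$ has density $\phi=1/(2\varepsilon)$. Since $m\leq2n$, this matches the bound $n+\phi mn$ of Theorem~\ref{thm:weights}. Gaussian noise stays within $\varepsilon=\sigma\sqrt{6\ln n}$ on all edges with probability $1-o(1)$. When this $\varepsilon$ is in the above range, the Gaussian bound is therefore optimal up to a factor $O(\log n)$.

Lastly, neither the condition on the coins nor the one on the out-degrees can be dropped from Theorem~\ref{thm:owners}. The proof is in Appendix~\ref{app:necessary}.

\begin{theorem}\label{thm:necessary}
Fix $p\in(\frac12,1)$. In each of the following two settings, there is an infinite family of simple weighted graphs with independent random owners such that $\Ex[\ell]=2^{\Omega(n)}$.
\begin{enumerate}[(i)]
\item All $p_v$ are equal to $p$, and the out-degrees are bounded by a constant depending on $p$.
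\item Each $p_v$ is equal to $p$ or to $1-p$, and the graphs are binary.
\end{enumerate}
\end{theorem}

The construction uses the bias of the coin to build reliable maxima, and fails for $p=\frac12$. We do not know whether $\Ex[\ell]$ is polynomial on all graphs when every coin is fair.

\appendix

\section{Proof of Proposition~\ref{prop:duration}}\label{app:duration}

Write $V^-=N^*_\ell$ and $V^+=P^*_\ell$ for the final partition. By simplicity, any $n$ consecutive edges of a play include one of nonzero modified weight, whatever the potential.

\paragraph*{Values}

Fix $t$, and let Max play edges that are extremal for $x_t$, starting from $v_0$. Until a negative vertex is reached, all modified weights are non-negative. If a negative vertex $v_k$ is reached, then $x_t(v_k)=0$, so the original weights up to $v_k$ sum to at least $x_t(v_0)$. If none is reached, the partial sums tend to infinity. Hence $\Enp\geq x_t$ for all $t$. In particular $\Enp=\infty=\lim x_t$ over $V^+$.

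Since $\delta_\ell=\infty$, Min can keep a play which starts in $V^-$ within $V^-$, on edges that are non-positive for $x_{t_\ell}$. Every prefix from $v_0$ to $v_k$ then has sum at most $x_{t_\ell}(v_0)-x_{t_\ell}(v_k)\leq x_{t_\ell}(v_0)$, and the mean payoff is bounded above by a negative constant. So $\Enp=x_{t_\ell}=\lim x_t$ over $V^-$. The claims about $\Enm$ and about mean payoffs over $V^+$ are symmetric. As $x_t$ and $t-x_t$ are non-decreasing, we obtain for all $t$ that
\begin{equation}\label{eq:safe}
x_t\leq E^+\text{ over }V^-\qquad\text{and}\qquad x_t\geq t-E^-\text{ over }V^+.
\end{equation}

\paragraph*{Duration}

Call $t\in(t_j,t_{j+1})$ \emph{ordinary} if no edge between $N_j^*$ and $P_j^*$ has modified weight zero at time $t$. All but finitely many times are ordinary. At an ordinary time, anchoring paths stay on one side of the partition. By Lemma~\ref{lem:step}, they end in a negative vertex if they start in $N_j^*$, and in a positive vertex if they start in $P_j^*$.

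Take an ordinary time $t>t_\ell$. For $v\in V^-$, the value $\Enp(v)=x_t(v)$ is the sum of an anchoring path within $V^-$. So $E^+\leq(|V^-|-1)N$ if $V^-$ is non-empty. Likewise $E^-\leq(|V^+|-1)N$ if $V^+$ is non-empty. This gives $N+E^++E^-\leq nN$.

Now put $R=N+E^++E^-$ and assume that $t_\ell>R$. By~\eqref{eq:safe}, at any time $t>R$ no edge between $V^-$ and $V^+$ has modified weight zero, the vertices of potential $0$ lie in $V^-$, and those of potential $t$ lie in $V^+$. Choose an ordinary time $t>R$ in $(t_{\ell-1},t_\ell)$. An anchoring path from $N^*_{\ell-1}$ ends in $V^-$ and cannot cross between $V^-$ and $V^+$, so $N^*_{\ell-1}\subseteq V^-$. Likewise $P^*_{\ell-1}\subseteq V^+$. Lemma~\ref{lem:step} then gives an edge between $V^-$ and $V^+$ with modified weight zero at time $t_\ell>R$, a contradiction.

\section{Proof of Theorem~\ref{thm:lower_weights}}\label{app:lower_weights}

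Let $h>0$. We say that a continuous function \emph{has $r$ sweeps of amplitude $h$} if there are $r$ intervals with disjoint interiors, on each of which it takes both a value $\geq h$ and a value $\leq-h$. We build pairs of vertices $A_k,B_k$ such that
\[
D_k(t)=x_t(B_k)-x_t(A_k)
\]
has $2^k$ sweeps. Throughout, $n$ is large, so that $\varepsilon\leq\frac14$.

\paragraph*{Parameters}

Put $K=\lfloor n/10\rfloor$, $\rho=\frac12-\varepsilon$, $h_0=K/40$ and $h_{k+1}=\rho h_k-3\varepsilon$. Let $L$ be the largest integer with $\rho^Lh_0\geq9\varepsilon$. By induction, for $k\leq L$,
\[
3\varepsilon\leq\rho^kh_0-6\varepsilon\leq h_k\leq2^{-k}h_0.
\]
We have $L\leq\log_2(n/\varepsilon)$. Hence $L\leq n/8+\log_2n$ and $\varepsilon L\leq2$. The maximality of $L$ gives $\rho^{-L}>h_0/(36\varepsilon)$, and therefore
\begin{equation}\label{eq:L}
2^L=(1-2\varepsilon)^L\rho^{-L}\geq\exp(-4\varepsilon L)\,\rho^{-L}=\Omega(n/\varepsilon).
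\end{equation}

\paragraph*{The game}

All paths below use fresh vertices of out-degree one.
\begin{itemize}
\item The vertex $A_0$ starts a path of $K$ edges of weight $\frac12$, ending in a vertex with a loop of weight $-\frac12$.
\item The vertex $B_0$ starts a path of $K$ edges of weight $-\frac12$, ending in a vertex with a loop of weight $\frac12$.
\item For $0\leq k<L$, a Max vertex $B_{k+1}$ and a Min vertex $C_{k+1}$ each have edges of weight $0$ to $A_k$ and $B_k$. The vertex $A_{k+1}$ starts a path to $C_{k+1}$ made of $\lceil h_k\rceil$ edges of equal weight, with sum $h_k/2$.
\item Finally, $K$ Max vertices $o_1,\dots,o_K$ have edges of weight $0$ to $A_L$ and $B_L$.
\end{itemize}
There are at most $2+3K+3L+2h_0\leq n$ vertices. We now change each weight by at most $\varepsilon$.

\paragraph*{No clipping occurs}

The two initial paths have sums $a$ and $-b$ with $a,b\geq K/4=10h_0$, and their edges and loops keep their signs. We restrict attention to times $t$ with $|t-a-b|\leq h_0$. Then $x_t(A_0)=a$ and $x_t(B_0)=t-b$, and both lie in $[9h_0,t-9h_0]$.

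A path which ends in $A_0$ or $B_0$ has at most $1+2L+2h_0$ edges, and its unperturbed sum lies in $[0,h_0]$. Its perturbed sum is thus at most $2h_0+5<9h_0$ in absolute value. By induction in topological order, at every vertex of the last two items, the argument of $\clip_t$ in~\eqref{eq:clip} is the sum of such a path plus $x_t(A_0)$ or $x_t(B_0)$. So it lies in $(0,t)$.

\paragraph*{Counting breakpoints}

The function $D_0(t)=t-a-b$ has one sweep of amplitude $h_0$. Since no clipping occurs,
\[
\big|D_{k+1}-(|D_k|-h_k/2)\big|\leq(2+\lceil h_k\rceil)\varepsilon\leq(h_k+3)\varepsilon=h_k/2-h_{k+1}.
\]
So $D_{k+1}\geq h_{k+1}$ when $|D_k|\geq h_k$, and $D_{k+1}\leq-h_{k+1}$ when $D_k=0$. Each sweep of $D_k$ therefore contains two sweeps of $D_{k+1}$. It follows that $D_L$ has $2^L$ sweeps of amplitude $h_L\geq3\varepsilon$.

Let $\theta_i=w(o_iA_L)-w(o_iB_L)\in[-2\varepsilon,2\varepsilon]$. The function $D_L$ takes finitely many values on its constant pieces and at the times where $x_t(A_L)$ or $x_t(B_L)$ changes slope. These values do not depend on the edges leaving the $o_i$. So for almost every perturbation, the $\theta_i$ are distinct and avoid them.

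In the interior of each sweep, and for each $i$, there is a time at which $D_L=\theta_i$. Around this time, the two options of $o_i$ are affine with different slopes, and they cross. This gives $K2^L$ distinct breakpoints, which is $\Omega(n^2/\varepsilon)$ by~\eqref{eq:L}.

\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

We use sweeps and the notation $D_k$ as in Appendix~\ref{app:lower_weights}. The vertex $A_0$ has a single edge, of weight $M$, to a vertex with a negative loop. The vertex $B_0$ has a single edge, of weight $-M$, to a vertex with a positive loop. Over the times $t\in[2M-1,2M+1]$, the function $D_0=t-2M$ has one sweep of amplitude $h_0=1$. We take $M$ larger than one plus the sum of the absolute values of all other weights. Then no clipping occurs at these times at the vertices constructed below, whatever their owners.

\paragraph*{Reliable maxima}

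Suppose that we want the maximum of two options, each given by an edge weight and a target vertex. Take a complete binary tree whose edges have weight zero and point away from the root. Give both options to each leaf, and let $p_v=p$ throughout the tree.

Depending on the owners, each vertex of the tree computes either the maximum of the two options at all times, or their minimum at all times. Let $q_j$ be the probability that the owners select the maximum at a vertex of height $j$. Then $q_0=p$ and
\[
q_{j+1}=p(2q_j-q_j^2)+(1-p)q_j^2=q_j+(2p-1)q_j(1-q_j).
\]
So $q_j$ tends to $1$, and a tree of constant size computes the maximum with any prescribed probability below $1$. With $p_v=1-p$, the same holds for the minimum.

\paragraph*{One layer}

Fix $d\geq2$. Given $A_k$, $B_k$ and $h_k$, put $h_{k+1}=h_k/(4d)$ and $c_i=ih_{k+1}$ for $0\leq i<2d$. For each $i$, use a tree with root $U_i$ to compute
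\[
\max\big(x_t(A_k)+c_i,\ x_t(B_k)-c_i\big)=\frac{x_t(A_k)+x_t(B_k)}2+\Big|\frac{D_k(t)}2-c_i\Big|.
\]
We want $A_{k+1}$ to compute the minimum of the $x_t(U_i)$ over even $i$, and $B_{k+1}$ the minimum over odd $i$. The layer \emph{succeeds} if its owners make all these maxima and minima correct.

In that case $D_{k+1}=(-1)^ih_{k+1}$ whenever $D_k=2c_i$. During a sweep of amplitude $h_k$, the function $D_k$ visits $2c_0,\dots,2c_{2d-1}$ in this order or in the reverse order. So each such sweep contains $2d-1$ sweeps of $D_{k+1}$ of amplitude $h_{k+1}$.

For (i), let $A_{k+1}$ and $B_{k+1}$ be single vertices, each with $d$ edges of weight zero. Choose the trees so that all $2d$ of them are correct with probability at least $\frac12$. The layer succeeds with probability $s\geq(1-p)^2/2$, and we choose $d$ such that $(2d-1)(1-p)^2\geq3$. For (ii), take $d=2$ and compute the two minima by trees with $p_v=1-p$. With large enough trees, the layer succeeds with probability $s\geq\frac12$. In both cases a layer has constant size and $(2d-1)s\geq\frac32$.

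\paragraph*{Conclusion}

Stack $L$ layers, so that $n=\Theta(L)$. They all succeed with probability $s^L$, and then $D_L$ has $(2d-1)^L$ sweeps. An affine function cannot have two sweeps, so there are at least $\lfloor(2d-1)^L/2\rfloor$ breakpoints. Therefore $\Ex[\ell]=\Omega\big((3/2)^L\big)=2^{\Omega(n)}$.

\end{document}
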